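\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\usepackage[margin=1in]{geometry}
\usepackage[square,sort,numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\epsilon}{\varepsilon}

\title{Acyclic Monotone Operators Survive Generic Addition\\ Below $C^1$, but Not Always in $C^1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Shugart [arXiv:2604.22570] showed that a sum of two acyclic monotone operators need not be acyclic. We determine when this failure can be typical for a fixed summand $S$, for continuous operators on $\R^d$, $d\ge2$, with the second summand $T$ varying in the local $C^s$ topology. If $s<1$, it never is: for each acyclic $S$, the sum $S+T$ is acyclic for a Baire-generic monotone $T$. If $s\ge1$, we construct a smooth acyclic $S$ such that $S+T$ is not acyclic for a dense open set of monotone $T$, even though a generic $T$ is acyclic.
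\end{abstract}

\section{Introduction}\label{sec:intro}

In this note, an \emph{operator} is a continuous map $F:\R^d\to\R^d$, where $d\ge2$. It is \emph{monotone} if
\[
[F](a,b):=\langle F(a)-F(b),\,a-b\rangle
\]
is nonnegative for all $a,b$. For monotone $F$, let $\G(F)$ be the set of convex functions $g\in C^1(\R^d)$ such that $F-\nabla g$ is monotone. We call $F$ \emph{acyclic} if $\G(F)$ contains only affine functions. This agrees with the usual definition by subdifferentials, since $F=\partial g+S$ forces $\partial g$ to be single-valued. Interest in the notion goes back to Asplund~\cite{asplund}, who proved that every monotone operator is the sum of a convex gradient and an acyclic monotone operator.

Borwein and Wiersma~\cite[p.\,960]{bw} asked whether acyclicity is preserved by addition. Shugart~\cite{shugart} showed that it is not, by giving two acyclic operators on $\R^2$ that add up to the gradient of a nonaffine convex function. A single pair does not tell us how far the failure extends. Given an acyclic $S$, call an acyclic $T$ a \emph{bad partner} of $S$ if $S+T$ is not acyclic. A linear $S$ has no bad partners~\cite{bw}. Can the counterexample be improved so that \emph{most} acyclic operators are bad partners of one $S$?

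We show that the answer, in the sense of Baire category, changes exactly at $C^1$. Let $\M^s$ be the closure of the smooth monotone operators in the local $C^s$ topology. For every $s$, a generic element of $\M^s$ is acyclic.
\begin{itemize}
\item For $s\ge1$ the improvement is possible. We construct a smooth acyclic $S_\star$ such that $S_\star+T$ is not acyclic whenever $T$ is monotone and is strongly monotone on the closed unit ball. These $T$ include a dense open subset of $\M^s$.
\item For $s<1$ it is impossible, whatever $S$ is. In fact, for every monotone $F$, a generic $T\in\M^s$ satisfies $\G(F+T)=\G(F)$. Thus a generic $T$ behaves toward $F$ as a skew linear map does: it creates no new convex gradient part. The exceptional set of $T$ depends on $F$.
\end{itemize}
Shugart's theorem can be read as saying that the acyclic operators do not form a convex set, and our result has a similar reading. For $s<1$, every acyclic operator in $\M^s$ lies in a \emph{dense} convex cone of acyclic operators. For $s\ge1$, every convex set of acyclic operators in $\M^s$ that contains $S_\star$ is \emph{nowhere dense}.

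\section{Preliminaries}\label{sec:prelim}

We first fix notation. For $0\le s\le\infty$, the space $\M^s$ is the closure of the smooth monotone operators in $C^s_{\rm loc}(\R^d;\R^d)$, with H\"older norms when $s$ is not an integer. It is a separable, completely metrizable convex cone. By mollification, $\M^0$ consists of all monotone operators, $\M^k$ consists of all $C^k$ monotone operators for integer $k$, and $\M^s$ contains every locally Lipschitz monotone operator when $s<1$. A property is \emph{generic} if it holds on a dense $G_\delta$ set.

Balls $B(c,r)$ are closed. We write $EH=\frac12(DH+DH^\top)$. A locally Lipschitz $H$ is monotone on a ball, or on $\R^d$, if and only if $EH\succeq0$ almost everywhere there. Given orthonormal vectors $e_1,e_2$, we let $A=e_2e_1^\top-e_1e_2^\top$. Note that $\G(F)\subseteq\G(F+T)$ for all monotone $F,T$.

We use four lemmas. The first collects two known facts, from~\cite{asplund} and~\cite[Proposition 1.3]{bhs} respectively; it is needed only for Corollary~\ref{cor:dense}.

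\begin{lemma}[Asplund decomposition; bimonotone operators]\label{lem:known}
Every monotone operator can be written as $\nabla g+S$ with $g\in C^1$ convex and $S$ acyclic monotone. If $F$ and $-F$ are both monotone, then $F$ is affine.
\end{lemma}

\begin{lemma}[Semicontinuity]\label{lem:usc}
For all $a,b\in\R^d$, the function $\Lambda_{a,b}(F)=\sup_{g\in\G(F)}[\nabla g](a,b)$ is upper semicontinuous on $\M^0$. Consequently the acyclic operators form a $G_\delta$ subset of each $\M^s$.
\end{lemma}

\begin{proof}
Let $F_n\to F$ in $\M^0$ and $g_n\in\G(F_n)$. Subtracting affine functions, assume that $g_n(0)=0$ and $\nabla g_n(0)=0$. Then $0\le g_n(z)\le[\nabla g_n](z,0)\le[F_n](z,0)$, so a subsequence converges locally uniformly to a convex function $g$~\cite[Theorem 10.9]{rockafellar}. Passing to the limit in
\[
g_n(z+v)+g_n(z-v)-2g_n(z)\le\langle\nabla g_n(z+v)-\nabla g_n(z-v),v\rangle\le\langle F_n(z+v)-F_n(z-v),v\rangle
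\]
gives $g(z+v)+g(z-v)-2g(z)=o(|v|)$. So $g$ is differentiable. It is therefore $C^1$, and $\nabla g_n\to\nabla g$ along the subsequence~\cite[Theorems 25.5 and 25.7]{rockafellar}. Hence $g\in\G(F)$, and semicontinuity follows. Finally, $F$ is acyclic if and only if $\Lambda_{a,b}(F)<1/m$ for all $a,b\in\mathbb Q^d$ and all integers $m\ge1$.
\end{proof}

\begin{lemma}[Radial operators]\label{lem:radial}
Let $H(z)=p(|z|)\,z/|z|+w(|z|)Az$. At a point $z$ with $r=|z|>0$ where $p$ and $w$ are differentiable, we have $EH(z)\succeq0$ provided that $p\ge0$, $p'\ge0$, and $(rw')^2\le4p'p/r$.
\end{lemma}

\begin{proof}
Let $u=z/r$ and write $v=\alpha u+v^\perp$ with $v^\perp\perp u$. Then
\[
\langle DH(z)v,v\rangle=p'\alpha^2+rw'\alpha\langle Au,v^\perp\rangle+(p/r)|v^\perp|^2 .
\]
This is nonnegative because $|Au|\le1$.
\end{proof}

The last lemma drives both halves of the main result. Let $n=n(\phi)=\cos\phi\,e_1+\sin\phi\,e_2$, and let $\avg$ denote the average over $\phi\in[0,2\pi]$. The mean expansion and mean rotation of an operator $H$ on a circle with center $c$ are
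\[
p_H(c;r)=\avg\langle H(c+rn),n\rangle,\qquad w_H(c;r)=\frac1r\avg\langle H(c+rn),An\rangle .
\]
We omit $c$ when it is understood. For $0<r_1<r_2$ and $\tau\in\R$, define the linear functional
\[
L_\tau(H)=\Big(\frac{p_H(r)}r+\tau w_H(r)\Big)\Big|_{r=r_1}^{r=r_2}+(1+\tau^2)\int_{r_1}^{r_2}\frac{p_H(r)}{r^2}\,dr .
\]
When $p_H$ and $w_H$ are $C^1$ on $[r_1,r_2]$, this equals
\begin{equation}\label{eq:L}
L_\tau(H)=\int_{r_1}^{r_2}\Big(p_H'+\tau r w_H'+\tau^2\frac{p_H}r\Big)\frac{dr}r .
\end{equation}

\begin{lemma}[Rotation must be paid for by expansion]\label{lem:twist}
Let $H$ be monotone on $B(c,r_2)$, and let $g\in C^1(\R^d)$ be convex.
\begin{enumerate}
\item[(i)] The function $p_H$ is nonnegative and nondecreasing on $(0,r_2]$. Moreover $L_\tau(H)\ge0$ for every $\tau$, and $L_{-1}(H)\le4p_H(r_2)/r_1$.
\item[(ii)] $L_\tau(\nabla g)\ge\tau^2\,p_{\nabla g}(r_1)\,(1/r_1-1/r_2)$.
\item[(iii)] If $r>0$, $0<\theta<1$, and $\kappa_\theta=\avg(\cos\phi-\theta)_+>0$, then
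\[
\partial_1g(c+\theta re_1)-\partial_1g(c-\theta re_1)\le p_{\nabla g}(r)/\kappa_\theta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Each function $r\mapsto\langle H(c+rn),n\rangle$ is nondecreasing, and their average vanishes at $r=0$. This gives the first claim. For smooth $H$, integration by parts in $\phi$ gives
\[
\avg\langle DH\,An,An\rangle=p_H/r,\qquad \avg\langle DH\,An,n\rangle=-w_H,
\]
where $DH$ is evaluated at $c+rn$. Also $\avg\langle DH\,n,n\rangle=p_H'$ and $\avg\langle DH\,n,An\rangle=(rw_H)'$. Hence
\[
p_H'+\tau rw_H'+\tau^2p_H/r=\avg\langle DH\,(n+\tau An),\,n+\tau An\rangle\ge0,
\]
and $L_\tau(H)\ge0$ by~\eqref{eq:L}. The general case follows by dilating $H$ slightly about $c$ and mollifying, since $L_\tau$ is continuous under uniform convergence. Finally,
\[
L_{-1}(H)\le L_{-1}(H)+L_1(H)\le\frac{2p_H(r_2)}{r_2}+4p_H(r_2)\Big(\frac1{r_1}-\frac1{r_2}\Big)\le\frac{4p_H(r_2)}{r_1}.
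\]

(ii) A gradient has no circulation, so $w_{\nabla g}=0$. Thus $L_\tau(\nabla g)=L_0(\nabla g)+\tau^2\int_{r_1}^{r_2}p_{\nabla g}(r)\,r^{-2}\,dr$, and (i) applies.

(iii) Subtract from $g$ its tangent plane at $c$, which changes neither side, and let $u(x)=g(c+xe_1)\ge0$. By convexity, pairing $\phi$ with $-\phi$ in the second step,
\[
r\,p_{\nabla g}(r)\ge\avg g(c+rn)\ge\avg u(r\cos\phi).
\]
Now insert $u(x)\ge u'(\theta r)(x-\theta r)_+-u'(-\theta r)(-x-\theta r)_+$.
\end{proof}

\section{Main Result}\label{sec:main}

We begin with the example. Choose smooth functions $\beta,\psi:[0,\infty)\to[0,1]$ such that $\beta=1$ on $[0,\frac14]$, $\beta>0$ on $[0,1)$, and $\beta=0$ on $[1,\infty)$, while $\psi=0$ on $[0,\frac14]$ and $\psi=1$ on $[\frac12,\infty)$. Set
\[
p(r)=\int_0^r\beta(t)^2\,dt,\qquad w(r)=2\int_0^r\psi(t)\beta(t)\sqrt{p(t)/t^3}\,dt,\qquad h(z)=\int_0^{|z|}p(t)\,dt,
\]
and define
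\begin{equation}\label{eq:star}
S_\star(z)=\nabla h(z)+w(|z|)Az .
\end{equation}
Then $h$ is nonaffine and $0\preceq\nabla^2h\preceq I$. The operator $S_\star$ is smooth, and it is monotone by Lemma~\ref{lem:radial}. It equals $z$ for $|z|\le\frac14$, and it equals $p(1)z/|z|+w(1)Az$ for $|z|\ge1$. For $\frac12<r<1$, it rotates as fast as Lemma~\ref{lem:radial} allows: $rw'=2\sqrt{p'p/r}>0$.

\begin{theorem}[Main result]\label{thm:main}
Let $d\ge2$ and $0\le s\le\infty$.
\begin{enumerate}
\item[(a)] Suppose that $s<1$. For each monotone operator $F$, a generic $T\in\M^s$ satisfies $\G(F+T)=\G(F)$. In particular, for each acyclic $S$, the sum $S+T$ is acyclic for generic $T\in\M^s$.
\item[(b)] Suppose that $s\ge1$. The operator $S_\star$ in~\eqref{eq:star} is acyclic, but $S_\star+T$ is not acyclic for any $T$ in a dense open subset of $\M^s$. The smooth acyclic operators with this property are dense in $\M^s$.
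\item[(c)] For every $s$, a generic $T\in\M^s$ is acyclic, and a generic pair $(S,T)\in\M^s\times\M^s$ has an acyclic sum.
\end{enumerate}
\end{theorem}

Part (c) shows that a generic $T$ is a bad partner of $S_\star$ in (b). By the Kuratowski--Ulam theorem, it also shows that the last word ``dense'' in (b) cannot be improved to ``generic''.

\subsection{The example: proof of (b) and (c)}

Call a monotone operator $S$ \emph{capped at radius $R$} if, for some $\lambda>0$, we have $S(z)=\lambda S_\star(z/R)$ whenever $|z|\ge R/2$.

\begin{proposition}\label{prop:cap}
If $S$ is capped at radius $R$, then $S$ is acyclic. However, $S+T$ is not acyclic for any monotone $T$ that is strongly monotone on $B(0,R)$.
\end{proposition}

\begin{proof}
By scaling, assume that $R=\lambda=1$. Let $g\in\G(S)$. We first show that $g$ is affine on the $e_1$-axis. Take circular means about the origin, so that $p_S=p$ and $w_S=w$ on $[\frac12,\infty)$. Fix $r_1\in(\frac12,1)$ and let $\tau=-\sqrt{r_1p'(r_1)/p(r_1)}\ne0$. For $H=S$, the integrand in~\eqref{eq:L} then vanishes at $r_1$. Since $S-\nabla g$ is monotone, Lemma~\ref{lem:twist}(i) and (ii) give
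\[
\tau^2p_{\nabla g}(r_1)\Big(\frac1{r_1}-\frac1{r_2}\Big)\le L_\tau(\nabla g)\le L_\tau(S)=o(r_2-r_1)\qquad\text{as }r_2\downarrow r_1 .
\]
So $p_{\nabla g}(r_1)=0$. By Lemma~\ref{lem:twist}(iii), with $r_1$ and $\theta$ tending to $1$, the nondecreasing function $x\mapsto\partial_1g(xe_1)$ is constant on $[-1,1]$. It is also constant on each of the rays $x\ge1$ and $x\le-1$, because its increments are bounded by those of $\langle S(xe_1),e_1\rangle$, which is constant on each ray. Thus $g$ is affine on the axis.

Next we show that $g$ is affine everywhere. After subtracting the tangent plane at the origin, $g$ vanishes on the axis. Then for $t\in\R$ and $0<\epsilon<1$,
\[
g(z+te_1)\le(1-\epsilon)g\big(z/(1-\epsilon)\big)+\epsilon g(te_1/\epsilon)=(1-\epsilon)g\big(z/(1-\epsilon)\big).
\]
Letting $\epsilon\downarrow0$ shows that $g$ is invariant under translations along $e_1$. Therefore
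\[
0\le[\nabla g](a,b)=[\nabla g](a+te_1,b+te_1)\le[S](a+te_1,b+te_1)\longrightarrow0\qquad\text{as }t\to\infty,
\]
because $S$ is $p(1)z/|z|$ plus a skew linear map outside the unit ball. Hence $g$ is affine, and $S$ is acyclic.

Finally, suppose that $T-\mu\,\Id$ is monotone on $B(0,1)$, where $0<\mu\le1$. Then
\[
S+T-\mu\nabla h=\begin{cases}S+(T-\mu\,\Id)+\mu(\Id-\nabla h)&\text{for }|z|\le1,\\ T+(1-\mu)\nabla h+w(1)A&\text{for }|z|\ge1.\end{cases}
\]
Each expression is monotone on its region. Monotonicity can be tested along lines, and every line is a union of at most three closed intervals, each contained in one region. So $S+T-\mu\nabla h$ is monotone. Thus $\G(S+T)$ contains the nonaffine function $\mu h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Let $T_0$ be smooth and monotone, and let $m>0$ and $R=12m$. We construct a smooth operator that agrees with $T_0$ on $B(0,m)$ and is capped at radius $R$. Take a smooth cutoff $\chi$ that equals $1$ on $B(0,2m)$ and is supported in $B(0,3m)$. Take a smooth nondecreasing $k$ with $k=0$ on $[0,m]$ and $k(r)=r$ for $r\ge2m$. For $\lambda$ larger than the Lipschitz constant of $\chi T_0$, put
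\[
S(z)=\chi(z)T_0(z)+\lambda k(|z|)\frac z{|z|}+\lambda\big(RS_\star(z/R)-z\big).
\]
The last term vanishes on $B(0,3m)$. So $S$ is $T_0$ plus a convex gradient for $|z|\le2m$, it is $\chi T_0+\lambda\,\Id$ for $2m\le|z|\le3m$, and it is $\lambda RS_\star(z/R)$ for $|z|\ge3m$. In each region $ES\succeq0$, so $S$ has the required properties.

Letting $m\to\infty$, we see that smooth capped operators are dense in $\M^s$. Likewise, pairs capped at a common radius are dense in $\M^s\times\M^s$, and the sum of such a pair is again capped. Part (c) now follows from Proposition~\ref{prop:cap} and Lemma~\ref{lem:usc}.

For (b), let $s\ge1$. The set of $T\in\M^s$ with $ET\succ0$ on $B(0,R)$ is open. It is dense because it contains $T+\epsilon\,\Id$ for all $T\in\M^s$ and $\epsilon>0$. Its elements are strongly monotone on $B(0,R)$, so Proposition~\ref{prop:cap} gives (b).
\end{proof}

\subsection{The obstruction: proof of (a)}

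Fix a monotone operator $F$. We aim to perturb a given $T_0$ so that it contributes almost nothing to $\Lambda_{a,b}(F+T_0)$. To do so, we concentrate the growth of $T_0$ along the segment $[a,b]$ into many small balls, and we make the operator rotate in each ball as fast as monotonicity allows. By Lemma~\ref{lem:twist}, a convex gradient can then grow inside these balls only at the expense of $F$. Since $F$ is merely continuous, we need to choose the segment so that this expense is small.

Write $b=a+\ell e_1$ with $\ell>0$ and $|e_1|=1$. Call the pair $(a,b)$ \emph{regular} if, for some unit vector $e_2\perp e_1$,
\begin{equation}\label{eq:regular}
\liminf_{r\downarrow0}\frac1r\int_{-1}^{\ell+1}p_F(a+xe_1;r)\,dx<\infty .
\end{equation}

\begin{lemma}[Regular pairs are dense]\label{lem:regular}
For fixed $\ell,e_1,e_2$, condition~\eqref{eq:regular} holds for almost every $a\in\R^d$.
\end{lemma}

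\begin{proof}
We have $0\le p_F(c;r)=\avg\langle F(c+rn)-F(c),n\rangle$. For a ball $B$, the symmetric difference of $B$ and $B+rn$ has volume $O(r)$, and $F$ is locally bounded. Hence $\int_Bp_F(c;r)\,dc=O(r)$. By Fubini's theorem, the integral over $a$ in any ball of the quantity in~\eqref{eq:regular} stays bounded as $r\downarrow0$. Now apply Fatou's lemma.
\end{proof}

\begin{proposition}\label{prop:approx}
Let $(a,b)$ be regular, let $T_0$ be smooth and monotone, and let $\epsilon>0$. There are locally Lipschitz monotone operators $T_\eta$, defined for small $\eta>0$, such that
\[
\Lambda_{a,b}(F+T_\eta)<[F](a,b)+\epsilon .
\]
Moreover, the maps $T_\eta-T_0$ are Lipschitz with a common constant, and they tend to $0$ locally uniformly as $\eta\downarrow0$.
\end{proposition}

\begin{proof}
After a rigid change of coordinates, $a=0$ and $b=\ell e_1$. Write $z=(x,y)\in\R\times\R^{d-1}$ and $T_0(x,0)=(f(x),q(x))$, so that $f'\ge0$. Let $M=\max_{[0,\ell]}f'$, and let $\Gamma$ be a number larger than the lower limit in~\eqref{eq:regular}. The construction has parameters $\theta\in(0,1)$, $N\in\mathbb N$, and $\eta\in(0,1)$, which will be chosen in this order at the end. Put $\rho=1/(2N)$.

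\smallskip\noindent\emph{Step 1: a periodic model.} Let $\sigma:\R\to\R$ be the piecewise linear function with $\sigma(0)=0$ whose slope is $N$ within distance $\rho$ of an integer and $0$ elsewhere. Then $\sigma(x)-x$ is $1$-periodic. Define
\[
\omega(r)=2\log\max\{\theta,\min\{1,r/\rho\}\},\qquad
V(z)=(\sigma(x),Ny)+N\sum_{j\in\mathbb Z}\omega(|z-je_1|)\,A(z-je_1).
\]
The $j$th summand is supported in $B(je_1,\rho)$, and
\begin{equation}\label{eq:model}
V(je_1+z)=je_1+Nz+N\omega(|z|)Az\qquad\text{for }|z|\le\rho .
\end{equation}
Here $r\omega'(r)$ equals $2$ for $\theta\rho<r<\rho$ and equals $0$ for $r<\theta\rho$. So $EV\succeq0$ almost everywhere: inside these balls by Lemma~\ref{lem:radial}, and outside them because $EV=\operatorname{diag}(\sigma',N,\dots,N)$. The map $U(z)=V(z)-(x,Ny)$ is bounded and Lipschitz.

\smallskip\noindent\emph{Step 2: inserting the model along the segment.} For $\delta\in(0,1]$ and $t\in[0,\delta)$, write $\zeta=(z-te_1)/\delta$ and set
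\[
W(z)=\big(f(x)-\langle q'(x),y\rangle,\ q(x)+Nf'(x)y\big)+\delta f'(x)U(\zeta).
\]
The first term agrees with $T_0$ on the axis. The terms $q'$ in its Jacobian cancel on symmetrization, leaving $f'(x)\operatorname{diag}(1,N,\dots,N)+O(|y|)$. The Jacobian of the second term is $f'(x)(DU)(\zeta)+O(\delta)$. Let $u(z)=\dist(z,[a,b])\ge|y|$. It follows that there is a constant $K$, depending only on $T_0,\ell,\theta,N$, such that almost everywhere on $\{u\le1\}$,
\begin{equation}\label{eq:W}
|W-T_0|\le K(u+\delta),\qquad\|DW-DT_0\|\le K,\qquad\|EW-f'(x)(EV)(\zeta)\|\le K(u+\delta).
\end{equation}
We also take $K\ge\max_{[-1,\ell+1]}|f''|\cdot(\sup|U|+\operatorname{Lip}V)$.

Let $u_0=\eta e^{-1/\eta}$. By~\eqref{eq:regular}, we may choose $\delta\le u_0/2$ such that $\int_{-1}^{\ell+1}p_F(xe_1;\delta\rho)\,dx\le\Gamma\delta\rho$. Put $x_j=t+j\delta$ and $J=\{j\in\mathbb Z:-\delta\le x_j\le\ell+\delta\}$, so that $\delta|J|\le\ell+3$. By averaging over $t\in[0,\delta)$, we may choose $t$ such that
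\begin{equation}\label{eq:phase}
\sum_{j\in J}p_F(x_je_1;\delta\rho)\le\Gamma\rho .
\end{equation}

Define a Lipschitz cutoff by $\chi=1$ on $\{u\le u_0\}$, $\chi=\eta\log(\eta/u)$ on $\{u_0\le u\le\eta\}$, and $\chi=0$ on $\{u\ge\eta\}$. Let
\[
T=T_\eta=T_0+\chi\,(W-T_0)+4K\eta\,\Id .
\]
Where $\nabla\chi\ne0$, we have $u\ge\delta$ and $|\nabla\chi|\le\eta/u$, so $|W-T_0||\nabla\chi|\le2K\eta$. Where $\chi\ne0$, we have $u+\delta\le2\eta$. Thus~\eqref{eq:W} gives, almost everywhere,
\begin{equation}\label{eq:ET}
0\preceq ET-\big((1-\chi)ET_0+\chi f'(x)(EV)(\zeta)\big)\preceq8K\eta I .
\end{equation}
In particular, $T$ is monotone. Also $|T(z)-T_0(z)|\le2K\eta+4K\eta|z|$, and $T-T_0$ is $7K$-Lipschitz. Since $K$ does not depend on $\eta$, this proves the last assertion of the proposition.

Now let $g\in\G(F+T)$ and $\gamma(x)=\partial_1g(x,0)$. We bound the increase of $\gamma$ separately on the intervals $I_j=[x_j-\theta^2\delta\rho,\ x_j+\theta^2\delta\rho]$, $j\in J$, and on the rest of $[0,\ell]$.

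\smallskip\noindent\emph{Step 3: the increase on the intervals $I_j$.} Fix $j\in J$, and take $c=x_je_1$, $r_2=\delta\rho$, and $r_1=\theta r_2$. On $B(c,r_2)$ we have $u\le2\delta\le u_0$, so $\chi=1$. Let $V_\delta(z)=\delta V(\zeta)$. By~\eqref{eq:ET} and the choice of $K$,
\[
ET\preceq f'(x_j)\,EV_\delta+9K\eta I\qquad\text{almost everywhere on }B(c,r_2).
\]
Since $F+T-\nabla g$ is monotone, it follows that
\[
F+9K\eta\,\Id+f'(x_j)V_\delta-\nabla g\quad\text{is monotone on }B(c,r_2).
\]
By~\eqref{eq:model}, we have $p_{V_\delta}(r)=Nr$ and $rw_{V_\delta}'(r)=2N$ on $(r_1,r_2)$. So $L_{-1}(V_\delta)=0$ by~\eqref{eq:L}. Lemma~\ref{lem:twist}(i) and (ii) therefore give
\[
\frac{1-\theta}{r_1}\,p_{\nabla g}(r_1)\le L_{-1}(\nabla g)\le L_{-1}(F+9K\eta\,\Id)\le\frac4{r_1}\big(p_F(c;\delta\rho)+9K\eta\delta\rho\big).
\]
Put $C_\theta=4/((1-\theta)\kappa_\theta)$. By Lemma~\ref{lem:twist}(iii) with $r=r_1$, the increase of $\gamma$ on $I_j$ is at most $C_\theta\big(p_F(x_je_1;\delta\rho)+9K\eta\delta\rho\big)$. Summing over $j$ and using~\eqref{eq:phase}, the total increase on these intervals is at most
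\begin{equation}\label{eq:cores}
C_\theta\Gamma\rho+9C_\theta(\ell+3)K\eta .
\end{equation}

\smallskip\noindent\emph{Step 4: the increase elsewhere.} The set $[0,\ell]\setminus\bigcup_{j\in J}I_j$ is a finite union of intervals. On each of them, the increase of $\gamma$ is at most that of $F_1(x,0)+T_1(x,0)$, where the subscript denotes the first coordinate. Since $F_1(\cdot,0)$ is nondecreasing, it contributes at most $F_1(\ell,0)-F_1(0,0)=[F](a,b)/\ell$ in total. For $x\in[0,\ell]$ and $\xi=(x-t)/\delta$,
\[
T_1(x,0)=f(x)+\delta f'(x)(\sigma(\xi)-\xi)+4K\eta x,\qquad\text{so}\qquad\frac d{dx}T_1(x,0)\le M\sigma'(\xi)+5K\eta .
\]
The intervals $[x_j-\delta/2,x_j+\delta/2]$, $j\in J$, cover $[0,\ell]$. The integral of $\sigma'(\xi)\,dx$ over such an interval with $I_j$ removed is $\delta(1-\theta^2)$. Hence $T_1$ contributes at most $M(\ell+3)(1-\theta^2)+5\ell K\eta$.

\smallskip\noindent\emph{Step 5: choosing the parameters.} Add this to~\eqref{eq:cores} and use $[\nabla g](a,b)=\ell(\gamma(\ell)-\gamma(0))$. Since $g\in\G(F+T)$ was arbitrary,
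\[
\frac{\Lambda_{a,b}(F+T)-[F](a,b)}\ell\le M(\ell+3)(1-\theta^2)+\frac{C_\theta\Gamma}{2N}+\big(9C_\theta(\ell+3)+5\ell\big)K\eta .
\]
The constants $M$ and $\Gamma$ do not depend on the parameters. Choose $\theta$ so that the first term is less than $\epsilon/(3\ell)$, and then $N$ so that the second term is too. This fixes $K$, and the third term is less than $\epsilon/(3\ell)$ for all small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Lemma~\ref{lem:regular}, there is a countable dense set $P\subseteq\R^d\times\R^d$ of regular pairs. For $(a,b)\in P$ and an integer $m\ge1$, let
\[
O_{a,b,m}=\{T\in\M^s:\Lambda_{a,b}(F+T)<[F](a,b)+1/m\}.
\]
This set is open by Lemma~\ref{lem:usc}. A uniformly Lipschitz family that tends to $0$ locally uniformly also tends to $0$ in $C^s_{\rm loc}$, because $s<1$. So by Proposition~\ref{prop:approx}, the closure of $O_{a,b,m}$ contains every smooth monotone operator, and $O_{a,b,m}$ is dense.

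By Baire's theorem, the intersection of these sets is a dense $G_\delta$. If $T$ lies in the intersection and $g\in\G(F+T)$, then $[\nabla g]\le[F]$ on $P$, and hence everywhere by continuity. That is, $g\in\G(F)$. The reverse inclusion $\G(F)\subseteq\G(F+T)$ always holds.
\end{proof}

\subsection{Consequences}

\begin{corollary}[Convex sets of acyclic operators]
If $s<1$, then every acyclic $S\in\M^s$ lies in a dense convex cone of acyclic operators in $\M^s$. If $s\ge1$, then every convex set of acyclic operators in $\M^s$ that contains $S_\star$ is nowhere dense.
\end{corollary}

\begin{proof}
Let $s<1$, and let $O_1,O_2,\dots$ be a base of nonempty open sets of $\M^s$. By Theorem~\ref{thm:main}(a), we can inductively choose $T_k\in O_k$ so that $S+T_1+\dots+T_k$ is acyclic. A finite nonnegative combination of $S,T_1,T_2,\dots$ is a monotone summand of a positive multiple of one of these sums, so it is acyclic. These combinations form the required cone.

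Let $s\ge1$. If $T$ lies in a convex set as in the statement, then $(S_\star+T)/2$ is acyclic. So $T$ is outside the dense open set of Theorem~\ref{thm:main}(b).
\end{proof}

Part (a) is also sharp in a second sense: the bad partners form a meager set, but they need not form a nowhere dense one. The first paragraph of the next proof is the argument of~\cite{shugart}.

\begin{corollary}[Bad partners are meager but dense]\label{cor:dense}
Let $s<1$, and let $S$ be acyclic, locally Lipschitz, and not affine. Then the bad partners of $S$ in $\M^s$ form a dense meager set.
\end{corollary}

\begin{proof}
Choose a smooth radial convex function $\Phi$ whose Hessian grows fast enough that $\nabla\Phi-S$ is monotone. By Lemma~\ref{lem:known}, write $\nabla\Phi-S=\nabla g+S'$ with $g$ convex and $S'$ acyclic. Then $S+S'=\nabla(\Phi-g)$ is monotone, so $\Phi-g$ is convex. If $\Phi-g$ were affine, then $-S$ would be monotone and $S$ would be affine, again by Lemma~\ref{lem:known}. So $\Phi-g$ is not affine.

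Since $g$ and $\Phi-g$ are both convex, $\nabla g$ is locally Lipschitz, and hence $S'\in\M^s$. For each $\lambda\in(0,1]$, Theorem~\ref{thm:main}(a) gives a dense set of $T'\in\M^s$ for which $T=\lambda S'+T'$ is acyclic. Each such $T$ is a bad partner of $S$, because $S+T-\lambda\nabla(\Phi-g)=(1-\lambda)S+T'$ is monotone. Letting $\lambda\downarrow0$ gives density. Meagerness is Theorem~\ref{thm:main}(a).
\end{proof}

\begin{remark}
A splitting $F=\nabla g+S$ is an Asplund decomposition exactly when $g$ is maximal in $\G(F)$, meaning that $g+g'\notin\G(F)$ for every nonaffine convex $g'$. So for $s<1$ and generic $T\in\M^s$, the Asplund decompositions of $F+T$ are precisely $\nabla g+(S+T)$, where $\nabla g+S$ ranges over those of $F$.
\end{remark}

\begin{remark}
The restriction $d\ge2$ is necessary, since every monotone operator on $\R$ is a gradient. The topologies on $\M^s$ are local, and the density arguments for (b) and (c) use this by changing operators far from the origin. In contrast, the perturbation in Proposition~\ref{prop:approx} is supported near one segment, apart from a small multiple of the identity. It is small in every H\"older norm but not in the Lipschitz norm, and (b) shows that this loss cannot be avoided.
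\end{remark}

\begin{remark}
Borwein and Wiersma~\cite{bw} gave an explicit nonlinear acyclic operator on the plane, and it is rotation-equivariant. Our use of radial operators with a rotational part follows their example. The map $z\mapsto z+2\log|z|\,Az$ behind~\eqref{eq:model} is the infinitesimal form of the logarithmic spiral, the classical example of bounded strain with unbounded rotation; see John~\cite{john}. Inserting a rescaled periodic model through a cutoff is a standard device from convex integration. Lee, Ryu, and Yun~\cite{lry} compute an explicit Asplund decomposition with a nonlinear acyclic part, for the purpose of designing accelerated algorithms. Baire category was applied to monotone operators by Wang~\cite{wang}, who showed, among other things, that the strongly monotone operators are meager among the maximally monotone ones. To our knowledge, the size of the set of bad partners of a fixed acyclic operator has not been studied before.
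\end{remark}

\end{document}
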